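\documentclass[10pt,a4paper]{article}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\epsilon}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the heavy-traffic limit for a two-node layered network with limited resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a two-layered queueing model of a web server. The first layer is an open network of two single-server nodes with renewal arrivals, general service times and Markovian routing. The second layer is one processor, which the nodes share according to a Limited Processor-Sharing rule. Aveklouris, Vlasiou, Zhang and Zwart proved that in heavy traffic the scaled queue lengths converge to a piecewise linear function of a reflected Brownian motion, provided that there is a single bottleneck, the inputs satisfy a Lindeberg-type condition, and the initial state has a limit on the invariant manifold. We give a short proof of this theorem. State-space collapse follows from one inequality for the drift of the non-bottleneck queue, applied directly to the sample paths. The proof needs neither fluid model solutions nor shifted fluid limits, and the only limit theorem it uses for the inputs is the classical functional central limit theorem.
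\end{abstract}

\section{Introduction}\label{sec:intro}

We study a queueing network built from two layers. In the first layer, customers visit two nodes, possibly many times, and each node serves its customers one at a time in order of arrival. In the second layer, a processor of speed one drives both nodes. It divides its capacity in proportion to the queue lengths, each truncated at a fixed level. Our aim is a short derivation of the diffusion limit for the pair of queue lengths.

This limit is the main result of Aveklouris, Vlasiou, Zhang and Zwart \cite[Theorem~4.1]{AVZZ}, and we restate it as Theorem~\ref{thm:main}. It assumes heavy traffic, a single bottleneck, a Lindeberg-type condition, and an initial state whose limit lies on a broken line, the invariant manifold. The proof in \cite{AVZZ}, which is the only one known to us, follows the method of Bramson \cite{Bramson} and Williams \cite{Williams}. A fluid model is time-changed, examined in four regions, and shown to reach equilibrium in three separate cases. The diffusion time scale is then covered by a growing number of fluid-scale windows. Uniform weak-law estimates from \cite{Bramson} and a compactness argument show that all windows are simultaneously close to fluid solutions. Further estimates relate the queue lengths to the total workload, which contains future service requirements.

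Our proof uses none of these ingredients and has two steps. In the first, we replace the total workload by the \emph{nominal} workload, in which each customer counts for the mean total requirement of a customer starting at that node. This is a linear function of the queue lengths, and it solves a one-dimensional reflection problem exactly. Its convergence follows from the functional central limit theorem (FCLT).

The second step is state-space collapse (SSC). We compare the non-bottleneck queue with its value at the point of the invariant manifold that has the same nominal workload. If it exceeds this target, then the other queue is below its own target. The non-bottleneck queue therefore receives more than its equilibrium share of the processor, and in the $n^{\text{th}}$ system it is pulled back at a speed of order $n$. Meanwhile the processor is busy, so the target moves only with the noise. The same holds with the signs reversed, and so a deviation has no time to build up. The argument is the same on both pieces of the manifold.

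The model and the lifting map are taken from \cite{AVZZ}; a largely heuristic treatment appeared earlier in \cite{VZZM}. The method of \cite{Bramson,Williams} has also been applied to the Limited Processor-Sharing queue \cite{ZDZ} and to head-of-the-line proportional sharing at one station without truncation \cite{BD}. The two devices that we use in its place are known. Centering the flow equations and projecting onto the workload is standard; see \cite{CY}. Proving SSC by going back to the last time at which a deviation was small is the approach of Reiman \cite{Reiman}. The closest argument that we know is that of Atar and Shifrin \cite[proof of Theorem~4.1]{AS}, who compare queue lengths with a piecewise linear function of the nominal workload, for a dynamic priority policy without routing. Our contribution is the drift inequality of Lemma~\ref{lem:drift} and the observation that, with it, these devices suffice for the layered network.

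Section~\ref{sec:model} describes the model and its dynamics. Section~\ref{sec:drift} introduces the lifting map and proves the drift inequality. In Section~\ref{sec:diffusion}, we state the limit theorem and carry out the two steps of its proof.

\section{Model}\label{sec:model}

We describe a single network here; the heavy-traffic sequence is introduced in Section~\ref{sec:diffusion}. The indices $i,l\in\{1,2\}$ denote nodes, and a symbol without its index stands for the corresponding column vector.

\subsection{Preliminaries and model description}\label{sec:prelim}

We write $a^\top$ for the transpose, $|a|=\max_i|a_i|$, $e_1,e_2$ for the unit vectors, and $\wedge$ for the minimum. Paths are defined on $[0,\infty)$ and are right continuous with left limits. The symbol $\dto$ denotes convergence in distribution, with the $J_1$ topology in the case of processes. For $L,\delta>0$, put
\[
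\|x\|_L:=\sup_{t\le L}|x(t)|,\qquad
\osc_L(x,\delta):=\sup\{|x(t)-x(s)|: s,t\in[0,L],\ |t-s|\le\delta\}.
\]
Besides the FCLT, the continuous mapping theorem and the converging-together lemma, we use three textbook facts; see \cite[Chapter~6]{CY} for the first and \cite[Chapter~3]{Billingsley} for the others.
\begin{enumerate}
\item[(A)] \emph{Reflection.} Let $w=x+y\ge0$, where $y$ is nondecreasing, $y(0)=0$ and $\int\ind{w>0}\,dy=0$. Then $w=\Gamma(x)$, where $\Gamma(x)(t):=x(t)+\sup_{s\le t}(-x(s))^+$. Moreover, $\|\Gamma(x)-\Gamma(x')\|_L\le2\|x-x'\|_L$.
\item[(B)] \emph{Tightness.} If $Z^n\dto Z$ and $Z$ is continuous, then $\|Z^n\|_L$ is stochastically bounded and $\lim_{\delta\downarrow0}\limsup_n\Prob(\osc_L(Z^n,\delta)>\eps)=0$ for all $L,\eps>0$.
\item[(C)] \emph{Random time change.} Let $(Z^n_k)_{k\le m}\dto(Z_k)_{k\le m}$, with a continuous limit. Let $\phi^n_k$ be nonnegative nondecreasing processes that converge in probability, uniformly on compact sets, to deterministic continuous functions $\phi_k$. Then $(Z^n_k\circ\phi^n_k)_{k\le m}\dto(Z_k\circ\phi_k)_{k\le m}$.
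\end{enumerate}
A reflected Brownian motion RBM$(-\theta,\sigma^2)$ started at $w_0\ge0$ is the image under $\Gamma$ of $w_0-\theta t+\sigma B(t)$, where $B$ is a standard Brownian motion independent of $w_0$.

In layer 1, node $i$ has external inter-arrival times $u_i(j)>0$, service requirements $v_i(j)>0$ and routing vectors $\varphi_i(j)\in\{0,e_1,e_2\}$, for $j\ge1$. The value $\varphi_i(j)=e_l$ has probability $p_{il}$ and sends the $j^{\text{th}}$ customer served at node $i$ to node $l$. The value $0$ sends that customer out of the network. The matrix $P=(p_{il})$ has spectral radius less than one, and we put $\bar p_i:=\E\varphi_i(j)=P^\top e_i$. The variables $u_i(1)$ and $v_i(1)$ are residual times. The six sequences $\{u_i(j)\}_{j\ge2}$, $\{v_i(j)\}_{j\ge2}$ and $\{\varphi_i(j)\}_{j\ge1}$ are i.i.d.\ and mutually independent, with generic elements $u_i$, $v_i$ and $\varphi_i$. We assume that $u_i$ has mean $1/\lambda_i$ and finite coefficient of variation $c_{u_i}$, and that $v_i$ has mean $\beta_i=1/\mu_i$ and finite variance $\sigma_{v_i}^2$, where $\lambda_i,\mu_i>0$. The total arrival rates and the loads are
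\[
\gamma:=(I-P^\top)^{-1}\lambda,\qquad \rho_i:=\gamma_i/\mu_i .
\]

Let $s_i$ be the total service requirement, over all visits, of a customer who starts at node $i$. The number of visits has a geometric tail, so $s_i$ has a finite mean $\tau_i>0$ and a finite variance $\sigma_{s_i}^2$. It is distributed as $v_i+\varphi_{i1}s_1+\varphi_{i2}s_2$ with $v_i,\varphi_i,s_1,s_2$ independent. Conditioning on $\varphi_i$ gives
\begin{equation}\label{eq:moments}
\tau=\beta+P\tau,\qquad
\sigma_{s_i}^2=d_i+\sum_{l}p_{il}\sigma_{s_l}^2,\qquad\text{where } d_i:=\sigma_{v_i}^2+\Var(\tau^\top\varphi_i).
\end{equation}
In particular,
\begin{equation}\label{eq:variance}
\sum_i\lambda_i\sigma_{s_i}^2=\lambda^\top(I-P)^{-1}d=\sum_i\gamma_id_i .
\end{equation}

In layer 2, the degrees of resource sharing $K_1,K_2\in(0,\infty)$ are given. When the queue lengths are $q\in\R_+^2$, the first customer at node $i$ is served at rate
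\[
R_i(q):=\frac{q_i\wedge K_i}{(q_1\wedge K_1)+(q_2\wedge K_2)}\quad\text{if }q\ne0,\qquad R_i(0):=0 .
\]
Node 1 is assumed to be the only bottleneck, which means that
\begin{equation}\label{eq:bottleneck}
\rho_1/K_1>\rho_2/K_2 .
\end{equation}

\subsection{System dynamics}\label{sec:dynamics}

Define the arrival, service and routing processes by
\[
E_i(t):=\max\Big\{m\ge0:\sum_{j=1}^mu_i(j)\le t\Big\},\quad
S_i(t):=\max\Big\{m\ge0:\sum_{j=1}^mv_i(j)\le t\Big\},\quad
\Phi_i(m):=\sum_{j=1}^m\varphi_i(j).
\]
The first $t$ units of service given to node $i$ change the queue length vector by $F_i(t):=\Phi_i(S_i(t))-S_i(t)e_i$. Hence the queue lengths $Q$ and the cumulative service times $T$ satisfy
\begin{equation}\label{eq:dynamics}
Q(t)=Q(0)+E(t)+\sum_iF_i(T_i(t)),\qquad T(t)=\int_0^tR(Q(r))\,dr .
\end{equation}
The paths of $Q$ are nonnegative step functions with finitely many jumps in bounded intervals.

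The long-run rate of $F_i$ is $\mu_i(\bar p_i-e_i)=-He_i$, where $H:=(I-P^\top)\diag(\mu_1,\mu_2)$. This matrix is invertible. By the definition of $\gamma$ and by \eqref{eq:moments},
\begin{equation}\label{eq:H}
H\rho=\lambda,\qquad \tau^\top H=(1,1).
\end{equation}

\section{Drift analysis}\label{sec:drift}

This section is deterministic. From now on, the parameters satisfy the critical loading condition
\begin{equation}\label{eq:critical}
\rho_1+\rho_2=1,
\end{equation}
so that $\tau^\top\lambda=1$ by \eqref{eq:H}. We study the drift of the queue lengths in state $q$, namely
\[
\Psi(q):=\lambda-HR(q)=H(\rho-R(q)).
\]

Put $w^*:=K_1(\tau_1+\tau_2\rho_2/\rho_1)$. The lifting map $\Delta:\R_+\to\R_+^2$ of \cite{AVZZ}, whose image is the invariant manifold, is
\begin{equation}\label{eq:lifting}
\Delta_1(w):=\frac{w\wedge w^*}{w^*}K_1+\frac{(w-w^*)^+}{\tau_1},\qquad
\Delta_2(w):=\frac{w\wedge w^*}{w^*}\,\frac{\rho_2K_1}{\rho_1}.
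\end{equation}
It is Lipschitz continuous, and the slope of $\Delta_2$ is at most $1/\tau_2$. Let $\eps_0:=K_2-\rho_2K_1/\rho_1$, which is positive by \eqref{eq:bottleneck}. We read off from \eqref{eq:lifting} that $x=\Delta(w)$ satisfies
\begin{equation}\label{eq:manifold}
\tau^\top x=w,\qquad \rho_1x_2=\rho_2(x_1\wedge K_1),\qquad x_2+\eps_0\le K_2 .
\end{equation}
We measure the deviation of $q\in\R_+^2$ from the manifold by the \emph{gap}
\[
g(q):=q_2-\Delta_2(\tau^\top q).
\]
The vector $q-\Delta(\tau^\top q)$ is orthogonal to $\tau$ by \eqref{eq:manifold}, so the gap determines it:
\begin{equation}\label{eq:gap}
q-\Delta(\tau^\top q)=g(q)\,(-\tau_2/\tau_1,\ 1)^\top .
\end{equation}

\begin{lem}[Drift inequality]\label{lem:drift}
Assume \eqref{eq:bottleneck} and \eqref{eq:critical}. There is a constant $c>0$ such that, whenever $0<\eps\le\eps_0$, $q\in\R_+^2$ and $|g(q)|\ge\eps$,
\[
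\tau^\top\Psi(q)=0\qquad\text{and}\qquad \operatorname{sign}(g(q))\,\Psi_2(q)\le-c\eps .
\]
\end{lem}
\begin{proof}
Since $g(0)=0$, we have $q\ne0$. Thus $R_1(q)+R_2(q)=1$ and $\rho-R(q)=(R_2(q)-\rho_2)(e_1-e_2)$. This gives $\tau^\top\Psi(q)=0$ by \eqref{eq:H}, and also
\[
\Psi_2(q)=-\kappa\,(R_2(q)-\rho_2)
=-\kappa\,\frac{\rho_1(q_2\wedge K_2)-\rho_2(q_1\wedge K_1)}{(q_1\wedge K_1)+(q_2\wedge K_2)},
\]
where $\kappa:=H_{22}-H_{21}=\mu_2(1-p_{22})+\mu_1p_{12}>0$. Let $x=\Delta(\tau^\top q)$ and use \eqref{eq:manifold} and \eqref{eq:gap}. If $g(q)\ge\eps$, then $q_1\le x_1$ and $q_2\wedge K_2\ge x_2+\eps$, so the numerator is at least $\rho_1(x_2+\eps)-\rho_2(x_1\wedge K_1)=\rho_1\eps$. If $g(q)\le-\eps$, then $q_1\ge x_1$ and $q_2\le x_2-\eps$, so the numerator is at most $-\rho_1\eps$. We may therefore take $c=\kappa\rho_1/(K_1+K_2)$.
\end{proof}

\begin{rem}
Although we do not need it, the lemma also gives the convergence of the fluid model studied in \cite[Section~3]{AVZZ}. Let $\bar Q'=\Psi(\bar Q)$ in $\R_+^2$, with $\bar Q(0)\neq0$. Since $\tau^\top\Psi=0$ off the origin, $\tau^\top\bar Q$ is constant, and so $g(\bar Q)$ has derivative $\Psi_2(\bar Q)$. Hence $|g(\bar Q(t))|\le\eps$ for $0<\eps\le\eps_0$ and $t\ge|g(\bar Q(0))|/(c\eps)$. By \eqref{eq:gap}, $\bar Q(t)\to\Delta(\tau^\top\bar Q(0))$, uniformly over each bounded set of initial states.
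\end{rem}

\section{Diffusion approximations}\label{sec:diffusion}

We now take a sequence of networks as in Section~\ref{sec:model}, marked by a superscript $n$. Fix $\lambda,\mu,P,K$ satisfying \eqref{eq:bottleneck} and \eqref{eq:critical}; the symbols $\gamma,\rho,\tau,H,R,\Psi,\Delta$ refer to these fixed parameters. For a real number $\theta$ and $n>\theta$, the $n^{\text{th}}$ network has parameters
\begin{equation}\label{eq:HT}
\lambda^n=\lambda(1-\theta/n),\qquad \mu^n=\mu,\qquad P^n=P,\qquad K^n=nK .
\end{equation}
As in \cite{AVZZ}, the residual times are negligible and the squares of the other times are uniformly integrable: for $\xi^n=u_i^n$ and $\xi^n=v_i^n$,
\begin{equation}\label{eq:Lindeberg}
\xi^n(1)/n\to0\ \text{ in probability},\qquad
\lim_{a\to\infty}\sup_n\E\big(\xi^n(2)^2\ind{\xi^n(2)>a}\big)=0 .
\end{equation}
We also spell out two conventions that are implicit in \cite{AVZZ}. First, if the variances depend on $n$, they converge, and $c_{u_i}^2,\sigma_{v_i}^2,\sigma_{s_i}^2$ denote the limiting values. Identities \eqref{eq:moments} and \eqref{eq:variance} then hold for these values. Second, if the limit of $Q^n(0)/n$ is random, then $Q^n(0)$ is independent of the six i.i.d.\ sequences. The diffusion-scaled queue length is $\wh Q^n(t):=Q^n(n^2t)/n$.

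\begin{thm}[{\cite[Theorem~4.1]{AVZZ}}]\label{thm:main}
Under the assumptions above, suppose that $\wh Q^n(0)\dto\Delta(\wh W_{Tot}(0))$ for a nonnegative random variable $\wh W_{Tot}(0)$. Then
\[
\wh Q^n(\cdot)\dto\Delta(\wh W_{Tot}(\cdot)),
\]
where $\wh W_{Tot}$ is an RBM$(-\theta,\sigma^2)$ started at $\wh W_{Tot}(0)$ and
$\sigma^2=\sum_{i=1}^2\big(\lambda_i\sigma_{s_i}^2+\tau_i^2\lambda_ic_{u_i}^2\big)$.
\end{thm}

The word ``reflected'' is missing from the statement in \cite{AVZZ}, but the surrounding text and the proof there show that it is intended. That paper also takes $\theta>0$ and a positive deterministic initial limit; we need neither restriction. The theorem involves $\wh W_{Tot}$ only through its law, so we are free to obtain it as the limit of the nominal workload
\[
\wh W^n:=\tau^\top\wh Q^n .
\]
The actual workload is never used. The proof proceeds as follows.
\begin{enumerate}
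\item In Section~\ref{sec:workload}, we split $\wh Q^n$ into noise and drift, and show that the noise and $\wh W^n$ converge.
\item In Section~\ref{sec:SSC}, we use Lemma~\ref{lem:drift} to show that $\wh Q^n-\Delta(\wh W^n)$ vanishes.
\end{enumerate}

\subsection{Convergence of the nominal workload}\label{sec:workload}

Scale the primitive processes by
\[
\wh E_i^n(t):=\frac{E_i^n(n^2t)-\lambda_i^nn^2t}{n},\quad
\wh S_i^n(t):=\frac{S_i^n(n^2t)-\mu_in^2t}{n},\quad
\wh\Phi_i^n(t):=\frac{\Phi_i^n(\lfloor n^2t\rfloor)-\bar p_i\lfloor n^2t\rfloor}{n}.
\]
Condition \eqref{eq:Lindeberg} implies Lindeberg's condition, so the FCLT for triangular arrays \cite{Prokhorov} and its version for counting processes \cite{IW} apply. They state that these six processes converge in distribution to driftless Brownian motions $\wh E_i$, $\wh S_i$ and $\wh\Phi_i$, which have variance $\lambda_ic_{u_i}^2$, variance $\mu_i^3\sigma_{v_i}^2$ and the covariance matrix of $\varphi_i$, respectively. By our independence assumptions, the convergence is joint with that of $\wh Q^n(0)$, and all seven limits are independent. By (C), we have jointly with these
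\begin{align*}
\wh F_i^n(t):=\frac{F_i^n(n^2t)+n^2t\,He_i}{n}
&=\wh\Phi_i^n\big(\mu_it+\wh S_i^n(t)/n\big)+(\bar p_i-e_i)\wh S_i^n(t)\\
&\dto\wh\Phi_i(\mu_it)+(\bar p_i-e_i)\wh S_i(t),
\end{align*}
as processes in $t$.

Since $K^n=nK$, we have $\bar T^n(t):=T^n(n^2t)/n^2=\int_0^tR(\wh Q^n(r))\,dr$. Thus \eqref{eq:dynamics}, \eqref{eq:H} and \eqref{eq:HT} give
\begin{equation}\label{eq:main}
\wh Q^n(t)=X^n(t)+nH\big(\rho t-\bar T^n(t)\big)=X^n(t)+n\int_0^t\Psi(\wh Q^n(r))\,dr,
\end{equation}
where the noise is
\[
X^n(t):=\wh Q^n(0)-\theta\lambda t+\wh E^n(t)+\sum_i\wh F_i^n(\bar T_i^n(t)).
\]

\begin{lem}\label{lem:workload}
Under the assumptions of Theorem~\ref{thm:main}, $X^n$ converges in distribution to a continuous process, and $\wh W^n\dto\wh W_{Tot}$.
\end{lem}
\begin{proof}
Multiply \eqref{eq:main} by $\tau^\top$. By \eqref{eq:H} and \eqref{eq:critical}, $\tau^\top\Psi(q)=1-R_1(q)-R_2(q)=\ind{q=0}$, so
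\[
\wh W^n(t)=\tau^\top X^n(t)+n\int_0^t\ind{\wh W^n(r)=0}\,dr .
\]
By (A), $\wh W^n=\Gamma(\tau^\top X^n)$.

Fix $L>0$. As $0\le\bar T_i^n(t)\le t$, fact (B) for $\wh E^n$ and $\wh F_i^n$ shows that $\|X^n\|_L$ is stochastically bounded. So is $\|\wh Q^n\|_L$, because $0\le\tau_i\wh Q_i^n\le\wh W^n\le2\|\tau^\top X^n\|_L$ on $[0,L]$. By \eqref{eq:main},
\[
\sup_{t\le L}|\bar T^n(t)-\rho t|=\frac1n\,\|H^{-1}(X^n-\wh Q^n)\|_L\to0\quad\text{in probability}.
\]
Now (C) yields $X^n\dto X$, where
\[
X(t):=\Delta(\wh W_{Tot}(0))-\theta\lambda t+\wh E(t)+\sum_i\Big(\wh\Phi_i(\gamma_it)+(\bar p_i-e_i)\wh S_i(\rho_it)\Big).
\]
Recall that $\tau^\top\lambda=1$, and note that $\tau^\top(\bar p_i-e_i)=-\beta_i$ by \eqref{eq:moments}. Hence $\tau^\top X$ is a Brownian motion started at $\wh W_{Tot}(0)$, with drift $-\theta$ and variance
\[
\sum_i\Big(\tau_i^2\lambda_ic_{u_i}^2+\gamma_i\Var(\tau^\top\varphi_i)+\beta_i^2\rho_i\mu_i^3\sigma_{v_i}^2\Big)
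=\sum_i\big(\tau_i^2\lambda_ic_{u_i}^2+\gamma_id_i\big).
\]
This equals $\sigma^2$ by \eqref{eq:variance}. The continuity of $\Gamma$ gives $\wh W^n\dto\Gamma(\tau^\top X)$, which is the required RBM.
\end{proof}

\subsection{State-space collapse}\label{sec:SSC}

It remains to show that the gap stays small.

\begin{prop}[SSC]\label{prop:SSC}
Under the assumptions of Theorem~\ref{thm:main}, $\|\wh Q^n-\Delta(\wh W^n)\|_L\to0$ in probability for every $L>0$.
\end{prop}
\begin{proof}
Put $G^n:=g(\wh Q^n)=\wh Q_2^n-\Delta_2(\wh W^n)$. By \eqref{eq:gap}, it suffices to prove that $\|G^n\|_L\to0$ in probability. The function $g$ is continuous and vanishes on the image of $\Delta$, so $G^n(0)\to0$ in probability.

Fix $\eps\in(0,\eps_0]$ and consider a path with $|G^n(0)|\le\eps$ and $|G^n(t)|>2\eps$ for some $t\le L$. Let $\chi\in\{-1,1\}$ be the sign of $G^n(t)$. Since $G^n$ is a right-continuous step function, there is an $s\in(0,t]$ such that
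\[
\chi G^n(s-)\le\eps\qquad\text{and}\qquad \chi G^n>\eps\ \text{ on }[s,t].
\]
Lemma~\ref{lem:drift} applies throughout $[s,t]$. Writing $D:=X^n(t)-X^n(s-)$, we obtain from \eqref{eq:main} that
\[
\wh W^n(t)-\wh W^n(s-)=\tau^\top D,\qquad
\chi\big(\wh Q_2^n(t)-\wh Q_2^n(s-)\big)\le|D|-nc\eps(t-s).
\]
By the first relation, $\Delta_2(\wh W^n)$ changes by at most $|\tau^\top D|/\tau_2$ between $s-$ and $t$. With $C:=2+\tau_1/\tau_2$, it follows that
\begin{equation}\label{eq:key}
\eps<\chi\big(G^n(t)-G^n(s-)\big)\le C|D|-nc\eps(t-s).
\end{equation}
Let $\delta>0$. If $t-s<\delta$, then \eqref{eq:key} gives $C\osc_L(X^n,\delta)>\eps$. If $t-s\ge\delta$, it gives $2C\|X^n\|_L>nc\eps\delta$. Therefore,
\[
\Prob(\|G^n\|_L>2\eps)\le\Prob(|G^n(0)|>\eps)+\Prob\Big(\|X^n\|_L>\frac{nc\eps\delta}{2C}\Big)+\Prob\Big(\osc_L(X^n,\delta)>\frac{\eps}{C}\Big).
\]
Let $n\to\infty$ and then $\delta\downarrow0$. The right-hand side tends to zero by Lemma~\ref{lem:workload} and (B).
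\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:workload} and the Lipschitz continuity of $\Delta$ give $\Delta(\wh W^n)\dto\Delta(\wh W_{Tot})$. By Proposition~\ref{prop:SSC} and the converging-together lemma, $\wh Q^n$ has the same limit.
\end{proof}

\end{document}
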